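# THREE THEOREMS ON MINTY'S SURJECTIVITY PROPERTY IN ADMISSIBLE PAIRS OF SPACES

Claude

*Autonomous unpublished manuscript*

Kachurovskii [1] defined monotonicity by means of a multiplication $X\times X\to Z$ with values in an ordered Banach space, and solved equations with everywhere defined Lipschitz operators that are strongly monotone in this sense. In Hilbert space there is a much stronger result, Minty's theorem [2]: $I+A$ is onto for every maximal monotone $A$. We ask for which multiplications Minty's theorem is true. This question does not seem to have been considered.

Theorem 1 answers it for all admissible pairs. Minty's theorem holds exactly when the multiplication is commutative, the products form a Dedekind complete vector lattice, and $X$ is decomposable and disjointly complete over this lattice. By Theorem 2, the Banach spaces that carry such a multiplication are, isometrically, the Dedekind complete Banach lattices that are 2-convex with constant 1. By Theorem 3, if $X$ is separable and reflexive and the multiplication is commutative, it suffices to test monotone sets of three points.

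The structures that appear are of the kind studied by Kaplansky [3] and in the theory of Banach–Kantorovich spaces [4]. Projection theorems are known for them [3, 5, 6], and the sufficiency in Theorem 1 is to be expected from the Boolean-valued transfer principle [4]. In those works the lattice and the module structure are assumed. Here both are derived from the solvability of nonlinear equations. The closest converse results known to me are linear: the Nachbin–Goodner–Kelley theorem [7] and the converse of the Hahn–Banach–Kantorovich theorem [8].

**1.** Let $X,Z$ be an *admissible pair* in the sense of [1]. Thus $X$ and $Z$ are real Banach spaces, $Z$ is ordered by a closed pointed convex cone on which the norm is monotone, and there is a bilinear multiplication $X\times X\to Z$ with
$$\|xy\|\le\|x\|\,\|y\|,\qquad x^2\ge0,\qquad \|x^2\|=\|x\|^2 .$$
Commutativity is not assumed. We write

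- $x\bowtie y$ if $xy\ge0$ and $yx\ge0$;
- $x\perp y$ if $xy=yx=0$;
- $u\preceq x$ if $u^2\le x^2$.

For $M\subset X$ put $M^*=\{y:y\bowtie m\ \ \forall m\in M\}$, and define $M^\perp$ likewise. Since the cone is closed, $tz+t^2z'\ge0$ for all real $t$ implies $z=0$.

A set $G\subset X\times X$ is *monotone* if $x_1-x_2\bowtie y_1-y_2$ for all $(x_1,y_1),(x_2,y_2)\in G$. These are conditions (2), (3) of [1] with $k=0$. The pair has the *Minty property* if for every monotone $G$ and every $y\in X$ there is $x$ such that $G\cup\{(x,y-x)\}$ is monotone. By Zorn's lemma, this means that $I+A$ is onto for every maximal monotone multivalued operator $A$. A map $f$ is *nonexpansive* if $f(x)-f(y)\preceq x-y$ on its domain.

**Theorem 1.** *For an admissible pair the following are equivalent.*

(a) *The pair has the Minty property.*

(b) *For every $M\subset X$, each $y\in X$ can be written as $y=a-b$ with $a\in M^{**}$, $b\in M^*$, $a\perp b$.*

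(c) *The multiplication is commutative, and every nonexpansive map from a subset of $X$ into $X$ has a nonexpansive extension to $X$.*

(d) *The multiplication is commutative and satisfies conditions* I–III:

I. *The products $xy$ form a linear subspace $L\subset Z$, which is a Dedekind complete vector lattice in the induced order.*

II. *If $x^2=z_1+z_2$ with $z_1\wedge z_2=0$ in $L$, then $x=u+v$ with $u^2=z_1$, $v^2=z_2$.*

III. *If the squares $x_i^2$ are pairwise disjoint and order bounded in $L$, then there is $x$ with $x^2=\sup x_i^2$ and $xx_i=x_i^2$ for all $i$.*

In Hilbert space, (b) and (c) are the theorems of Moreau [9] and Kirszbraun [10]. For $X=Z=C(T)$, with $T$ compact and the usual product, (d) means that $T$ is extremally disconnected. So the second example of [1], $C[a,b]$, fails the Minty property.

**Proof.** *(a) implies (b).* The set $(M^{**}\times\{0\})\cup(\{0\}\times(-M^*))$ is monotone. Adjoin to it a point $(a,-b)$ with $a-b=y$. For $c\in M^{**}$, $d\in M^*$ and $t\ge0$ we have
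$$tc-a\bowtie b,\qquad a\bowtie td-b .$$
Letting $t\to\infty$ gives $b\in M^{***}=M^*$ and $a\in M^{**}$, so $a\bowtie b$. Taking $t=0$ gives $-a\bowtie b$. Hence $a\perp b$.

*(b) implies (d).* Applying (b) to $M\cup(-M)$, we obtain
$$X=M^{\perp\perp}\oplus M^\perp\qquad\text{for every }M\subset X. \tag{1}$$
The corresponding *orthogonal projection* $Q=Q_M$ onto $M^{\perp\perp}$ satisfies $(Qx)y=(Qx)(Qy)=x(Qy)$ and $Qx\preceq x$.

Next, decompose $x=a-b$ with $M=\{y\}$. Both $a$ and $b$ lie in $\{y\}^*$, so
$$\pm xy\le(a+b)y+y(a+b)\le(a+b)^2+y^2=x^2+y^2. \tag{2}$$

Call a linear subspace $E\subset X$ *solid* if $u\preceq v\in E$ implies $u\in E$.

**Lemma 1.** *Let $E$ be solid. Then $v\in\{x+v\}^{**}$ for all $v\in E$ and $x\in E^\perp$. Moreover, $E^\perp$ is solid.*

*Proof.* Decompose $v=a-b$ with $M=\{x+v\}$. Since $b\preceq v$, we have $b\in E$. Therefore $0\le b(x+v)=bv=-b^2$. So $b=0$ and $v=a\in M^{**}$.

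Now let $u\preceq x\in E^\perp$, $v\in E$, $t\in\mathbb R$, and put $w=3x+u+tv$. By (2),
$$w(x+tv)=3x^2+ux+u(tv)+t^2v^2\ge2x^2-2u^2\ge0,$$
and the same holds in the opposite order. The first assertion gives $w\bowtie tv$. Thus $t\,uv+t^2v^2\ge0$ for all $t$, so $uv=0$. Likewise $vu=0$. ∎

Call $E^\perp$ a *band* when $E$ is solid. Let $\mathcal B$ be the set of orthogonal projections onto bands. By Lemma 1, $P\in\mathcal B$ implies $P'=I-P\in\mathcal B$. Each $Q_M$ preserves the solid subspaces $PX$ and $P'X$, and therefore commutes with $P$. An intersection of bands is solid and equals its own biorthogonal, so it is a band. Thus $\mathcal B$ is a complete Boolean algebra. Lemma 1 also gives $Py\in\{y\}^{**}$, that is,
$$x\bowtie y\ \Longrightarrow\ Px\bowtie y\qquad(P\in\mathcal B). \tag{3}$$

**Lemma 2.** *For any $y,e\in X$ there is $P\in\mathcal B$ such that $Py\bowtie e$ and $-P'y\bowtie e$.*

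*Proof.* Decompose $y=a-b$ with $M=\{e\}$. Put $e_1=Q_{\{a\}}e$ and $e_2=e-e_1$. The set $E=\{v:v\preceq ce_2\text{ for some }c\in\mathbb R\}$ is a solid subspace, because $(u+v)^2\le2u^2+2v^2$.

For $v\preceq e_2$ and $t\in\mathbb R$ put $w=e_2+tv+t^2e$. By (2),
$$we=e_2^2+v(te)+(te)^2\ge0,$$
and likewise $ew\ge0$. Hence $w\bowtie a$. Since $e_2\perp a$, we get $t\,va+t^2ea\ge0$ for all $t$. So $va=0$, and likewise $av=0$.

Thus $a\in E^\perp$, and consequently $e_1\in E^\perp$, while $e_2\in E$. The projection $P$ onto $E^\perp$ therefore satisfies $Pe=e_1$. Since $b\perp a$, we have $b\perp e_1$, and so
$$(Py)e=ye_1=ae\ge0,\qquad (P'y)e=ye_2=-be\le0 .$$
The opposite order is treated in the same way. ∎

**Lemma 3.** *Relations* (1), (2) *and the conclusions of Lemmas 1 and 2 imply* (d).

*Proof.* Apply Lemma 2 to $x-y$ and $x+y$, and add the products taken in the two orders. This gives $P\in\mathcal B$ with
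$$Py\preceq Px,\qquad P'x\preceq P'y. \tag{4}$$
In particular, $x\preceq e$ and $y\preceq e$ for $e=Px+P'y$.

*Commutativity.* By (4) it is enough to prove $ye=ey$ when $y\preceq e$. Say that $P\in\mathcal B$ has bounds $[s,t]$ if $P(y-se)\bowtie e$ and $P(te-y)\bowtie e$. By (2), the identity has bounds $[-2,2]$. If $P$ has bounds $[s,t]$, apply Lemma 2 to $y-\frac{s+t}2e$ and $e$. By (3), this splits $P$ into two parts whose bounds are the two halves of $[s,t]$. After $n$ bisections, summing over all parts gives $\pm(ye-ey)\le2^{2-n}e^2$. Hence $ye=ey$.

Now $u\preceq x$ is equivalent to $x-u\bowtie x+u$. By (3), it implies $Pu\preceq Px$ for $P\in\mathcal B$.

*Scalars.* Let $\Omega$ be the Stone space of $\mathcal B$. It is extremally disconnected, so $C(\Omega)$ is Dedekind complete. We identify elements of $\mathcal B$ with clopen sets and with their indicators. A simple function $\varphi$ acts on $X$, with $(\varphi x)^2\le\|\varphi\|^2x^2$. By continuity $X$ becomes a $C(\Omega)$-module, and $(\varphi x)y=x(\varphi y)$.

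Fix $e\in X$, and let $\Omega_e$ correspond to the smallest band containing $e$. For $\varphi\in C(\Omega_e)$ put $J\varphi=(\varphi e)e$. If $\varphi\ge0$, then $J\varphi=(\sqrt\varphi\,e)^2\ge0$. Conversely, suppose that $J\varphi\ge0$ and that $\varphi\le-\varepsilon<0$ on a clopen set $P\subset\Omega_e$. By (3),
$$0\le J(P\varphi)\le-\varepsilon(Pe)^2 .$$
So $Pe=0$, and $P$ is empty by the choice of $\Omega_e$. Thus $J$ is an order isomorphism onto a subspace $L_e\subset Z$.

Let $x\preceq e$. Bisect again, now starting from $[0,1]$ and applying (4) to $x$ and $\sqrt m\,e$ at each midpoint $m$. We obtain uniformly convergent simple functions $\varphi_n$ with
$$J\varphi_n\le x^2\le J\varphi_n+2^{-n}e^2 .$$
Hence $x^2\in L_e$. By polarization, on the submodule $X_e=\{x:x\preceq ce\text{ for some }c\}$ we have
$$xy=J\langle x,y\rangle,\qquad\langle x,y\rangle\in C(\Omega_e).$$
If $x^2=(\sqrt\psi\,e)^2$, then $(Px)^2=(P\sqrt\psi\,e)^2$ for $P\in\mathcal B$. So $\langle Px,Px\rangle=P\langle x,x\rangle$. Polarization and continuity show that $\langle\cdot,\cdot\rangle$ is $C(\Omega)$-bilinear.

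*Condition* I. The space $L_e$ is the set of products of elements of $X_e$. By (4), these spaces are directed by inclusion. Hence their union $L$ is a linear space, and its positive elements are squares. It follows that each $L_e$ is order convex in $L$. Therefore a supremum computed in $L_e$ remains the supremum in every larger $L_{e'}$, and so in $L$. Since each $L_e$ is a Dedekind complete vector lattice, so is $L$.

*Condition* II. Take $e=x$. Then $J^{-1}z_1$ is an indicator $P$, and we put $u=Px$, $v=P'x$.

*Condition* III. Choose $e$ with $x_i\preceq e/2$ for all $i$. The closures $P_i$ of the sets $\{\langle x_i,x_i\rangle>0\}$ are disjoint and clopen, and $P_ix_i=x_i$. Put $h_i=P_ie+x_i$. On $P_i$ we have $\langle h_i,e\rangle\ge\frac12$ and $\langle h_i,h_i\rangle\le\frac94$. By Dedekind completeness there is $\psi\in C(\Omega)$ equal to $\langle h_i,h_i\rangle/\langle h_i,e\rangle$ on each $P_i$.

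Then $P_i\psi e-h_i$ is orthogonal to every $h_j$. If $Q$ is the orthogonal projection associated with the family $\{h_j\}$, it follows that $P_iQ\psi e=QP_i\psi e=h_i$. Put
$$x=(\sup_iP_i)(Q\psi e-e)\in X_e .$$
We have $P_ix=x_i$, and $\langle x,x\rangle$ vanishes outside the closure of $\bigcup P_i$. So $x$ satisfies III. ∎

*(d) implies (c).* Let $\pi$ be a band projection of $L$. The inequality $2|xy|\le tx^2+t^{-1}y^2$, $t>0$, shows that $\pi(x^2)=0$ implies $\pi(xy)=0$. By II, for each $x$ there is therefore an element $\pi x\in X$, necessarily unique, such that
$$(\pi x)y=\pi(xy)\qquad\text{for all }y.$$

By Zorn's lemma it suffices to extend a nonexpansive map $x_i\mapsto u_i$ to one further point. After translations, this point is $0$, and $u_0=0$ for a distinguished index $0$. Put $e=x_0$. We need $u$ with $u-u_i\preceq x_i$ for all $i$. For a finite set of indices $F\ni0$, let $C_F$ be the convex set of all $u$ satisfying these conditions for $i\in F$. Every $u\in C_F$ satisfies $u\preceq e$.

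We first show that $C_F$ has an element $v_F$ with least square. Identify the ideal of $L$ generated by $\sum_{i\in F}(x_i^2+u_i^2)$ with $C(T)$, where $T$ is compact and extremally disconnected. Let $Y=\{x:x^2\in C(T)\}$. Band projections and uniform approximation make $Y$ a $C(T)$-module, with $(\varphi x)y=\varphi\cdot(xy)$. For each $t\in T$, the form $(xy)(t)$ is a semi-inner product on $Y$.

By Kirszbraun's theorem for this form, the balls with centres $u_i$ and radii $x_i^2(t)^{1/2}$, $i\in F$, have a common point. Projecting it onto the convex hull of the $u_i$ does not increase its distance from any $u_i$, including $u_0=0$. Let $\Delta$ be the simplex of convex coefficients, and let $\Gamma\subset T\times\Delta$ consist of the pairs $(t,\lambda)$ for which $\sum\lambda_iu_i$ lies in all these balls. Then $\Gamma$ is compact and has nonempty fibres. The function
$$\mu(t)=\min\Big\{\Big(\sum\lambda_iu_i\Big)^2(t):(t,\lambda)\in\Gamma\Big\}$$
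satisfies $\mu(t)\le u^2(t)$ for every $u\in C_F$. It is lower semicontinuous, hence continuous at the points of a dense set $T_0$.

Gleason's theorem [11] states that a continuous surjection of a compact Hausdorff space onto an extremally disconnected one has a continuous section. Apply it to the closure of the set of minimizing pairs in $\Gamma$. We get continuous functions $\lambda_i(t)$ such that $v_F=\sum\lambda_iu_i$ belongs to $C_F$ and $v_F^2=\mu$ on $T_0$. This is the required element.

The squares $m_F=v_F^2$ increase with $F$. Put $m=\sup m_F\le e^2$. If $F\subset F'$, then $\frac12(v_F+v_{F'})\in C_F$, and the parallelogram identity gives
$$(v_F-v_{F'})^2\le2(m-m_F). \tag{5}$$

Fix $\varepsilon>0$. Take a maximal disjoint family of nonzero band projections $\pi_\alpha$, each of which satisfies $\pi_\alpha(m-m_{F_\alpha})\le\varepsilon^2e^2$ for some $F_\alpha$. Let $\rho=I-\sup\pi_\alpha$. By maximality, $\rho(m-m_F)\ge\varepsilon^2\rho(e^2)$ for every $F$. Taking the infimum gives $\rho(e^2)=0$, so $\rho m=0$. Maximality now forces $\rho=0$.

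By III there is $w_\varepsilon$ with $\pi_\alpha w_\varepsilon=\pi_\alpha v_{F_\alpha}$ for all $\alpha$. By (5), $\pi_\alpha\big((w_\varepsilon-v_F)^2\big)\le2\varepsilon^2e^2$ whenever $F\supset F_\alpha$. Taking $F$ large enough on each band, we obtain
$$(w_\varepsilon-w_\delta)^2\le4(\varepsilon^2+\delta^2)e^2,\qquad (w_\varepsilon-u_i)^2\le(1+\varepsilon)(x_i^2+2\varepsilon e^2).$$
So $w_\varepsilon$ converges in norm as $\varepsilon\to0$, and its limit is the desired $u$.

*(c) implies (a).* We use Minty's change of variables. For a commutative multiplication, $G$ is monotone exactly when the rule $f(p+q)=p-q$, $(p,q)\in G$, defines a nonexpansive map. Extend $f$ to $y$ and put $x=\frac12(y+f(y))$. This completes the proof of Theorem 1.

**2.** Every real Banach space $X$ is the first member of an admissible pair. One may take for $Z$ the continuous functions on the weak\* compact dual ball, with $(xy)(f)=f(x)f(y)$. The Minty property, on the other hand, is a strong restriction on $X$.

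In a Banach lattice, let $\sigma(x,y)$ be the element obtained by applying the function $\sqrt{s^2+t^2}$ to $x,y$. The lattice is *2-convex with constant 1* if $\|\sigma(x,y)\|^2\le\|x\|^2+\|y\|^2$ for all $x,y$.

**Theorem 2.** *A real Banach space is the first member of an admissible pair with the Minty property if and only if it is linearly isometric to a Dedekind complete Banach lattice that is 2-convex with constant 1.*

**Proof.** Let $X$ be such a lattice. Represent it as an ideal of $C_\infty(\Omega)$, with $\Omega$ extremally disconnected [12]. Its 2-concavification
$$Z=\{z:|z|^{1/2}\in X\},\qquad\|z\|=\big\||z|^{1/2}\big\|^2,$$
is a Banach lattice [13, §1.d]. The pointwise product is admissible, since $2|xy|\le tx^2+t^{-1}y^2$ for $t>0$. Conditions I–III hold with $L=Z$. In III one takes $x=\sup x_i^+-\sup x_i^-$.

Conversely, assume the Minty property. Let $M=\{e_i\}$ be a maximal family of nonzero, pairwise orthogonal vectors. Then $M^\perp=\{0\}$, so the closed cone $M^*$ is pointed. We order $X$ by this cone.

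Given $x$, take $P_i\in\mathcal B$ from Lemma 2 for the pair $x,e_i$. Let $R$ be the orthogonal projection associated with the family $\{P_ie_i\}$. By (3), $P_i'e_i\perp P_je_j$ for all $i,j$. Hence $Re_i=P_ie_i$, and
$$(Ry)e_i=(P_iy)e_i\qquad\text{for all }y.$$
By (3), $R$ and $I-R$ are positive operators. Also $Rx\ge0\ge x-Rx$. If $y\ge0$ and $y\ge x$, then $y\ge Ry\ge Rx$. Thus $Rx=x\vee0$, and $X$ is a vector lattice. Moreover $x^+\perp x^-$, so $|x|^2=x^2$ and disjoint elements are orthogonal.

We next show that products of positive elements are positive, that is, $M^*\subset M^{**}$. Let $x\in M^*$, and write $x=a-b$ as in (b). Suppose that $b\ne0$. Then $be_i\not\le\varepsilon e_i^2$ for some $i$ and some $\varepsilon>0$. Lemma 2 gives $P\in\mathcal B$ with
$$Pe_i\ne0,\qquad\big(P(b-\varepsilon e_i)\big)e_i\ge0 .$$
Put $y=\varepsilon Pe_i$. By (3), both $y$ and $b-y$ belong to $M^*$. Since $a\in M^{**}$ and $ab=0$, it follows that $ay=0$. Hence
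$$0\le\varepsilon(Px)e_i=xy=-by\le-y^2,$$
a contradiction. So $x=a\in M^{**}$.

Consequently $0\le x\le y$ implies $y^2-x^2=(y-x)(y+x)\ge0$. Thus $X$ is a Banach lattice in its given norm.

Let $N$ be a lattice ideal of $X$, and let $x\in N^\perp$, $0\le y\in N$. For $w=x^+\wedge y$ we have $0=xw=x^+w\ge w^2$, so $w=0$. The same holds for $x^-$. Hence $N^\perp$ is the disjoint complement of $N$. By (1), every lattice band of $X$ is a projection band. A uniformly complete vector lattice with this property is Dedekind complete [12, §42], and Banach lattices are uniformly complete.

Finally, $\sigma(x,y)^2=x^2+y^2$ in $Z$. This is immediate when $x$ and $y$ are linear combinations of the same disjoint positive elements. The general case follows from Freudenthal's spectral theorem by continuity. Taking norms gives 2-convexity with constant 1, and Theorem 2 is established.

For example, $c_0$ and $L_p[0,1]$, $2\le p\le\infty$, carry multiplications with the Minty property. The spaces $C[a,b]$ and $L_p[0,1]$, $1\le p<2$, carry none, even after an equivalent renorming. Indeed, a separable Dedekind complete Banach lattice is order continuous and has Pełczyński's property (u), which $C[a,b]$ lacks. A 2-convex lattice of finite cotype has type 2, which these $L_p$ lack [13, §§1.a, 1.c, 1.f].

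**3.** The proof of Theorem 1 tests the Minty property on infinite sets. In $C[a,b]$ this cannot be avoided. A nonexpansive map $x_i\mapsto u_i$ on a finite set is extended there by McShane's formula $\min_i(u_i+|x-x_i|)$, so every finite monotone set passes the test. The situation changes under reflexivity.

**Theorem 3.** *Let $X,Z$ be an admissible pair with commutative multiplication, and let $X$ be separable and reflexive. Suppose that for every monotone set $G$ of at most three points and every $y\in X$ there is $x$ such that $G\cup\{(x,y-x)\}$ is monotone. Then the pair has the Minty property.*

**Proof.** Inequality (2) follows from commutativity. By Lemma 3 and Theorem 1, it remains to prove (1) and the conclusions of Lemmas 1 and 2. We use the fact that closed bounded convex subsets of $X$ are weakly compact.

First, for any $y,e$ there is $u$ such that
$$u\preceq y,\qquad ue\ge\pm ye. \tag{6}$$
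Indeed, for $t>0$ the map $0\mapsto0$, $\pm te\mapsto te$ is nonexpansive. By Minty's change of variables it extends to $y$. Its value $u_t$ there satisfies $u_t\preceq y$ and $u_te\ge\pm ye-y^2/(2t)$. Take a weak cluster point as $t\to\infty$.

The closed span $Z_0$ of the products is separable, so it has a strictly positive bounded functional $\phi$. Let $H$ be the completion of $X$ for the inner product $(x,y)=\phi(xy)$, with norm $\|\cdot\|_H$. Let $C$ be either $\{e\}^*$ or $\{e\}^\perp$. We claim that each $y\in X$ has a decomposition
$$y=a-b,\qquad b\in C,\qquad ab=0,\qquad(a,w)\ge0\quad\forall w\in C. \tag{7}$$

Fix $w\in C$ and $t>0$. In the two respective cases take the monotone sets
$$\{(te,0),(0,0),(0,-tw)\},\qquad\{(te,0),(-te,0),(0,-tw)\}.$$
Adjoin a point $(a,-b)$ with $a-b=y$. In both cases $ab\le0$, so $a,b\preceq y$ and $-2ab\le y^2$. Also $t\,aw\ge ab$ and $t\,be\ge ab$, and in the second case $-t\,be\ge ab$. The set $\{b:(y+b)b\le0\}$ is closed, bounded and convex. Passing to a weak cluster point as $t\to\infty$, we get $b_w\in C$ and $a_w=y+b_w$ with
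$$a_wb_w\le0,\qquad a_ww\ge0 .$$

Let $\beta$ be the point of the $H$-closure of $C$ nearest to $-y$, and put $\alpha=y+\beta$. Then $(\alpha,\beta)=0$, and $(\alpha,w)\ge0$ for $w\in C$. As $w\in C$ tends to $\beta$ in $H$,
$$\|b_w-\beta\|_H^2=(a_w-\alpha,b_w-\beta)\le-(a_w,\beta)\le(a_w,w-\beta)\to0 .$$
A weak cluster point $b\in C$ of the $b_w$ therefore equals $\beta$. With $a=y+b$ we have $ab\le0$ and $\phi(ab)=0$, so $ab=0$. This proves (7).

*Relation* (1). For $C=\{e\}^\perp$, (7) is the unique orthogonal decomposition in $H$. Applying it to $a+w$ with $w\in C$ gives $aw=0$. So (1) holds for $M=\{e\}$.

If (1) holds for $M$, put $e'=e-Q_Me$. Then $Q_M+Q_{\{e'\}}$ is the projection required for $M\cup\{e\}$. This covers finite sets. For arbitrary $M$, take a weak cluster point $p$ of $Q_Fy$ along the finite subsets $F\subset M$. Then $p\in M^{\perp\perp}$ and $y-p\in M^\perp$.

*Lemma 1.* Apply (7) to $y=v$ and $C=\{x+v\}^*$. As before, $b=0$. So $\phi(vw)\ge0$ for $w\in C$. This is true for every strictly positive $\phi$, hence by approximation for every positive bounded functional on $Z_0$. Therefore $vw\ge0$, which is the first assertion. The rest of Lemma 1, the construction of $\mathcal B$, and (3) follow as before.

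*Lemma 2.* Use (7) with $C=\{e\}^*$. The earlier proof needed $a\in\{e\}^{**}$ only to obtain $ae\ge0$ and $a\in E^\perp$. We check these two facts directly.

By (6), choose $u\preceq a$ with $ue\ge\pm ae$. Then $u-a\in C$, so $(a,u-a)\ge0$. Together with $\|u\|_H\le\|a\|_H$, this gives $u=a$. Hence $ae\ge0$.

For $v\preceq e_2$, the earlier computation now yields $t(v,a)+t^2(e,a)\ge0$ for all $t$. So $(v,a)=0$ for all $v\in E$. Given $v\in E$, use (6) to choose $u\preceq v$ with $ua\ge\pm va$. Then $u\in E$, $ua\ge0$ and $\phi(ua)=0$. So $ua=0$, and therefore $va=0$. Thus $a\in E^\perp$, and the proof of Theorem 3 is complete.

The number three cannot be lowered. Let $X$ be the Euclidean plane, and let $Z$ be the symmetric $2\times2$ matrices with the operator norm and the positive semidefinite order. Put $xy=\frac12(xy^{\mathsf T}+yx^{\mathsf T})$. Then $u\preceq x$ means that $u=\lambda x$ with $|\lambda|\le1$. Every nonexpansive map on two points thus extends as $x\mapsto\lambda x+c$, and all two-point monotone sets pass the test. But the identity matrix is a sum of two squares and is not a product, so condition I fails.

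## CITED LITERATURE

1. R. I. Kachurovskii, *Three theorems on nonlinear equations with monotone operators*, Dokl. Akad. Nauk SSSR (1968).
2. G. J. Minty, Duke Math. J., 29, 341 (1962).
3. I. Kaplansky, Amer. J. Math., 75, 839 (1953).
4. A. G. Kusraev, *Dominated Operators*, 2000.
5. N. Edeko, M. Haase, H. Kreidler, arXiv:2104.04865.
6. D. Lučić, E. Pasqualetto, arXiv:2306.12238.
7. L. Nachbin, Trans. Amer. Math. Soc., 68, 28 (1950); D. B. Goodner, ibid., 69, 89 (1950); J. L. Kelley, ibid., 72, 323 (1952).
8. W. E. Bonnice, R. J. Silverman, Proc. Amer. Math. Soc., 18, 843 (1967); T.-O. To, ibid., 30, 287 (1971).
9. J. J. Moreau, C. R. Acad. Sci. Paris, 255, 238 (1962).
10. M. D. Kirszbraun, Fund. Math., 22, 77 (1934).
11. A. M. Gleason, Illinois J. Math., 2, 482 (1958).
12. W. A. J. Luxemburg, A. C. Zaanen, *Riesz Spaces I*, 1971.
13. J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, 1979.
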